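\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Lbar}{\overline{\mathcal{L}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\WReg}{\overline{\mathrm{Reg}}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\fred}{\textup{\textsc{FRED}}}
\newcommand{\phare}{\textup{\textsc{PHARE}}}
\newcommand{\aphare}{\textup{\textsc{APHARE}}}
\newcommand{\lphare}{\textup{\textsc{LPHARE}}}

\title{Competing with Clairvoyance in Congested Systems:\\ Optimal Regret at Every Time Scale}
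\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AI-human pipelines, such as those used in content moderation, face demand and staffing that change without warning. Lykouris and Weng evaluate such a pipeline over $T$ periods against a fluid plan that may shift work within windows of $w$ periods. Their policy, which is not told $w$, has regret $O(w\sqrt T)$. They leave open what the right benchmark for a non-stationary queueing system is.

We study this question in general queueing networks, which include pipelines with specialized and imperfect reviewers. Our benchmark is the clairvoyant optimum, charged for the peak backlog $B$ that it uses, and we determine the order of the smallest attainable charge. A single policy has regret $O(\sqrt{BT\log B})$ for all $B$ at once. With finitely many types of jobs and reviewers, the horizon disappears. On every input, an online policy with backlog $O(B)$ loses no more than any clairvoyant plan with backlog $B$, and a single policy has regret $O(B\log B)$ for all $B$ at once. Random service outcomes add $O(\sqrt T)$. Both rates are tight, including the logarithms, and they give the optimal regret against all window benchmarks. Finally, when job costs, reviewer accuracies and reviewer speeds must be learned from expert labels, we obtain regret $\tilde O(T^{2/3}+w)$ for all $w$ at once, which is optimal up to logarithms.
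\end{abstract}

\section{Introduction}\label{sec:intro}
Many platforms divide their decisions between Artificial Intelligence (AI) and people. The AI handles every case immediately, and a small workforce re-examines the cases where a mistake would be most costly. Lykouris and Weng \cite{LW} model this arrangement as a queueing system. The platform classifies each job, decides whether it should wait for a reviewer, and chooses which waiting job to review next.

A central feature of their model is that arrivals and staffing vary arbitrarily over time. It is then unclear what a policy should be compared with. An unrestricted clairvoyant is too strong in general. For example, suppose that a mediocre reviewer is free now and a better one may or may not come later. Only the clairvoyant knows whether to let jobs wait. On the other hand, a plan that must balance demand and capacity in every period is too weak, because it never uses the queue.

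Following the adversarial queueing literature, \cite{LW} interpolate between the two with the \emph{$w$-fluid benchmarks}, which balance demand and capacity over windows of at most $w$ periods. With $K$ job types, their policy has regret $O(w\sqrt{KT})$, which is vacuous once $w\ge\sqrt T$. Tuning the policy to one value of $w$ gives $O(\sqrt{wKT})$. However, the system does not come with a value of $w$: its load varies over minutes, days and seasons at the same time. Their paper closes by asking for a suitable benchmark for non-stationary queueing systems. It also asks how to schedule and learn when reviewers differ in accuracy and speed. We take up these problems through the following question:
\begin{center}
\emph{How much of a clairvoyant's ability to shift work over time\\ can an online policy match, without being told the time scale?}
\end{center}

\subsection{Modeling and methodological contributions}
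We work with a network of $d$ queues in which an adversary chooses the actions available in each period. Let $\OPT(B)$ be the loss of the best clairvoyant plan whose backlog never exceeds $B$. Such a plan need not respect any windows. On a fixed input, $\OPT(w)$ is at most the $w$-fluid benchmark. We look for the smallest \emph{charge} $f$ for which an online policy can match
\[
\min_{B}\ \{\OPT(B)+f(B)\}.
\]
In our upper bounds for this model, the online policy also pays for its own peak backlog. Table~\ref{tab:rates} states the consequences for the $w$-fluid benchmarks.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & $w$ known & one policy for all $w$\\ \hline
Lykouris and Weng \cite{LW} & $O(\sqrt{wT})$ & $O(w\sqrt T)$\\ \hline
This paper, arbitrarily many types & $\Theta(\sqrt{wT})$ & $\Theta(\sqrt{wT\log(2w)})$\\ \hline
This paper, finitely many types & $\Theta(\sqrt T+w)$ & $\Theta\big(\sqrt T+w\log(2+w/\sqrt T)\big)$\\ \hline
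\end{tabular}
\caption{Regret against the $w$-fluid benchmark with known parameters and a fixed number of queues, for $w\log w$ below a small multiple of $T$. The last column concerns policies with regret $O(\sqrt T)$ for constant windows. The upper bound $O(\sqrt{wT})$ is that of tuned drift-plus-penalty \cite{Nee10,LW}.}
\label{tab:rates}
\end{table}

\paragraph{All time scales through friction.} Drift-plus-penalty policies price a queue at its length divided by a parameter $\beta$. Large windows call for a large $\beta$ and small windows for a small one. Our policy (Section~\ref{sec:general}) charges itself a fictitious fee whenever it moves a queue, and spends these fees on raising $\beta$. It attains the charge $O(\sqrt{dBT\log B})$ on arbitrary inputs (Theorem~\ref{thm:fred}).

\paragraph{Removing the horizon with a phantom forecast.} A much stronger statement holds when there are finitely many types of events (Section~\ref{sec:finite}). Our second policy pretends that the future contains the same number of copies of every event, and follows the optimal plan for this future. The forecast is unrelated to the input. Even so, with backlog $O(B)$ the policy's accumulated loss \emph{never exceeds} $\OPT(B)$ when outcomes are deterministic (Theorem~\ref{thm:phare}). We need no slack in capacity, no non-degeneracy and no gap between losses. Using the convexity of $\OPT(\cdot)$, we then attain the charge $O(B\log B)$ for all $B$ at once (Theorem~\ref{thm:aphare}).

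\paragraph{Matching lower bounds.} One construction, with a single job type and reviewers of different accuracies, shows that these rates cannot be improved (Theorem~\ref{thm:lower}). In particular, both logarithms are the true cost of not knowing the time scale.

\paragraph{Learning with imperfect reviewers.} In Section~\ref{sec:learning}, the platform knows neither the cost distributions nor the accuracy and speed of any reviewer. It obtains ground truth only from an expert pool with limited capacity. We achieve regret $\tilde O(T^{2/3}+w)$ for all $w$ at once (Theorem~\ref{thm:learn}). The corresponding bound in \cite{LW}, for perfect reviewers of known speed, is $\tilde O(T^{2/3}+w\sqrt T)$.

\paragraph{Scope.} Unlike \cite{LW}, we assume that costs are bounded and that the platform sees the current staffing level. The constants for finite networks depend on the size of the network and on a condition number of its service rates (Remark~\ref{rem:kappa}). Theorem~\ref{thm:lower} uses several reviewer pools, so it does not exclude a better dependence on $w$ when there is only one.

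\subsection{Related work}
\paragraph{Learning to defer with congestion.} Besides \cite{LW}, the works \cite{LNZ24,GLSW25} study the scheduling of human review under holding costs. Saketos et al.\ \cite{SRP26} replace the fluid benchmark by the optimal online policy, assuming i.i.d.\ arrivals and capacity. Our learning algorithm borrows the label-driven queue and forced scheduling of \cite{LW}.

\paragraph{Non-stationary queueing networks.} Window constraints come from adversarial queueing theory \cite{BKR01}. Neely \cite{Nee10} shows that drift-plus-penalty with backlog $O(\beta)$ loses $O(w/\beta)$ per period against a $w$-period lookahead. Related benchmarks appear in \cite{LDP19,DH24}. Awerbuch et al.\ \cite{ABBS01} obtain bounded queues without slack for routing to one destination. Andrews and Zhang \cite{AZ05,AZ06} find that finite and infinite sets of service rates behave differently for stability in wireless scheduling.

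Closest to us, Liang and Modiano \cite{LM18} measure an input by the peak backlog of its offline optimum and show that linear backlog forces linear regret. Their upper bounds in that model pass through windows and grow polynomially with $T$. For finitely many events, their tracking algorithm has regret $O(w)$ if $w$ is known and the comparator is balanced on \emph{every} interval of length $w$. The problem then splits into known frames. This is not so for the $w$-fluid benchmark, whose windows are unknown, or for $\OPT(B)$. Under i.i.d.\ inputs, polyhedral structure is known to improve the trade-off between utility and delay \cite{HN11}.

\paragraph{Re-solving and parameter-free learning.} Taking the action with the largest mass in a linear program, and analyzing it by sensitivity, is the method of Vera and Banerjee \cite{VB21}. Their analysis needs a forecast that is close to the true future. The sensitivity bound that we use is of a classical kind \cite{CGST86,ENV22}. Taking larger risks out of accumulated gains is familiar from parameter-free learning \cite{KP11,OP16}, and financing depth by fees is familiar from automated market making \cite{OS12}.

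\section{Model}\label{sec:model}
There are $T$ periods and $d\le T$ queues, with lengths $Q(t)\in\R^d_{\ge0}$ and $Q(0)=0$. A job that is abandoned in queue $i$ costs $p_i\in[0,1]$. We write $P(u)=\sum_i p_iu_i^+$. The function $P$ is convex, nondecreasing and subadditive, and $P(u)\le\|u\|_1$. Period $t$ has three steps.
\begin{itemize}
\item \emph{Action}. The environment reveals a finite \emph{menu} $\X_t$ of pairs $(\ell,g)$ with $\ell\in[0,1]$ and $\|g\|_1\le1$. The menu may depend on the entire past. The platform selects $(\ell_t,g_t)\in\X_t$ and incurs loss $\ell_t$.
\item \emph{Outcome}. The queues are displaced by a random vector $G_t$ with $\|G_t\|_1\le1$ and conditional mean $g_t$. Outcomes are \emph{deterministic} if $G_t=g_t$.
\item \emph{Discarding}. The platform may abandon $U_t\ge0$ jobs, so that $Q(t)=(Q(t-1)+G_t)^+-U_t\ge0$.
\end{itemize}

\paragraph{Finite networks.} A \emph{finite network} has $S$ events. Event $s$ has its own set $\A_s$ of at most $A$ actions, and action $a$ has parameters $(\ell_a,g_a)$ bounded as above. In period $t$ the environment chooses an event $s_t$ and an intensity $n_t\in[0,1]$, and the menu is $\{n_t(\ell_a,g_a):a\in\A_{s_t}\}$.

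\paragraph{Review systems.} Our main example has $K$ job types, one queue per type, and $R$ pools of reviewers. A job has a cost $C\in[-1,1]$ and should be rejected if and only if $C>0$. A wrong final decision costs $|C|$. The cost of a job and the verdicts that the pools would give on it are drawn independently across jobs, from a law that depends on the type. For type $k$, the best AI decision has expected cost $\ell_k=\min(\E C^+,\E C^-)$, and the verdict of pool $r$ has expected cost $c_{kr}$. When pool $r$ is on duty at staffing level $n_t$, it completes a type-$k$ review with probability $n_t\mu_{kr}$, independently of everything else. Its verdict then replaces that of the AI. This is a finite network with $p_k=\ell_k$ and the events
\[
\text{arrival of type }k:\ \{(\ell_k,0),\,(0,\mathbf e_k)\},\qquad
\text{pool }r:\ \{(0,0)\}\cup\{(\mu_{kr}c_{kr},-\mu_{kr}\mathbf e_k):k\le K\}.
\]
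The system of \cite{LW} has $R=1$ and $c_{k1}=0$, with each of its periods split into two of ours. General menus also allow losses that depend on a job's context. After rescaling, they allow escalation from one queue to another.

\subsection{Objective}
We use two measures of loss:
\[
\Loss(T)=\sum_{t=1}^T\big(\ell_t+P(U_t)\big)+P(Q(T)),\qquad
\Lbar(T)=\sum_{t=1}^T\big(\ell_t+P(U_t)\big)+\max_{t\le T}\|Q(t)\|_1 .
\]
In a review system, $\E\Loss(T)$ is the expected cost of the jobs that end up misclassified, except that it also charges for reviews of an empty queue. The second measure charges for the peak backlog. Since $\Loss(T)\le\Lbar(T)\le3T$, we prove upper bounds for $\Lbar$ and lower bounds for $\Loss$.

\subsection{Benchmark}
For an interval $I$ of periods and $B\ge0$, define
\begin{equation}\label{eq:opt}\tag{OPT}
\OPT_I(B)=\min\Big\{\sum_{t\in I}\big(\ell^\star_t+P(q_{t-1}+g^\star_t-q_t)\big)\ :\ (\ell^\star_t,g^\star_t)\in\mathrm{conv}\,\X_t,\ \ \|q_t\|_1\le B\text{ for all }t\Big\}.
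\end{equation}
The backlog at the start of $I$ is also a variable of norm at most $B$. We omit $I$ when it is the whole horizon. The plan in \eqref{eq:opt} knows all realized menus, may mix actions, and may borrow future capacity by holding a negative backlog. For fixed menus, $\OPT(B)$ is at most the expected loss of any policy that knows them and keeps $\E\|Q(t)\|_1\le B$ for all $t$. To see this, take $q_t=\E Q(t)$ and $(\ell_t^\star,g_t^\star)=\E(\ell_t,g_t)$.

Three properties follow from the definition.
\begin{itemize}
\item[(P1)] $\OPT_I(B)$ is nonincreasing and convex in $B$, as the program is jointly convex.
\item[(P2)] If intervals $I_j$ partition the horizon, then $\sum_j\OPT_{I_j}(B)\le\OPT(B)$, as plans can be restricted.
\item[(P3)] Appending a period to $I$ raises $\OPT_I(B)$ by between $0$ and $2$, as one may keep $q$ unchanged.
\end{itemize}

To define the benchmark of \cite{LW}, suppose that the menus are exogenous and independent, each with finitely many possible values. A \emph{fluid plan} selects $(\ell_t^\star,g_t^\star)\in\mathrm{conv}\,\X_t$ as a function of $t$ and $\X_t$. Let $(\bar\ell_t,\bar g_t)$ be the mean of this selection. The $w$-fluid benchmark $\Loss^\star(w,T)$ is the minimum of $\sum_t\bar\ell_t$ over fluid plans and over partitions of the horizon into windows of length at most $w$, subject to $\sum_{t\in I}\bar g_t\le0$ on each window $I$. The regret is
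\[
\Reg(w,T)=\E\Loss(T)-\Loss^\star(w,T).
\]
For an optimal fluid plan, let $\bar q_t$ be the sum of $\bar g$ from the start of the current window, replaced by $0$ in the last period of each window. With $\bar q_0=0$,
\begin{equation}\label{eq:qbar}
\bar q_{t-1}+\bar g_t\le\bar q_t\qquad\text{and}\qquad\|\bar q_t\|_1\le w .
\end{equation}
Hence $\OPT(w)\le\Loss^\star(w,T)$ for fixed menus. The next lemma (proof in Appendix~\ref{app:fluid}) covers random menus.

\begin{lemma}\label{lem:fluid}
For independent menus, $\E\,\OPT(w+\sqrt T)\le\Loss^\star(w,T)+d\sqrt T/2$.
\end{lemma}

\subsection{Virtual queues}
Our algorithms reason about mean displacements. A \emph{virtual path} for the chosen actions consists of queues $Z(t)\ge0$, overflows $O_t\ge0$, and nondecreasing caps $c_t$ that are computed online, such that
\[
Z(0)=0,\qquad Z(t)\le c_t\one,\qquad Z(t)+O_t\ge Z(t-1)+g_t .
\]
Its cost is $\Cost=\sum_t(\ell_t+P(O_t))+dc_T$. The real queues can follow any virtual path (proof in Appendix~\ref{app:track}).

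\begin{lemma}\label{lem:track}
Fix $W>0$ and discard, in each queue and period, the excess over $c_t+W$. Then $\sum_tP(U_t)\le\sum_tP(O_t)+\xi$ for a random variable $\xi\ge0$ with $\E\xi\le T/(2W)$. Consequently $\Lbar(T)\le\Cost+dW+\xi$. If outcomes are deterministic, the inequalities hold with $W=\xi=0$.
\end{lemma}

Unless stated otherwise, our policies use $W=\sqrt{T/(2d)}$, for which $\E[dW+\xi]\le\sqrt{2dT}$. Rounding the level $c_t+W$ up keeps integer queues integer and costs at most $d$ more. The level never falls, so in a review system a discard is just a refused admission.

\paragraph{Notation.} Vector inequalities and positive parts are coordinatewise. The symbol $\lesssim$ hides constants that depend only on the finite network and, in Section~\ref{sec:learning}, on the parameters $D$ and $\nu$.

\section{Competing at All Time Scales: Friction and Reinvestment}\label{sec:general}
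We start with arbitrary menus. Drift-plus-penalty prices the queues at $\theta=Q/\beta$ and takes an action attaining
\[
\sigma_t(\theta)=\min_{(\ell,g)\in\X_t}\ (\ell+\theta\cdot g).
\]
A clairvoyant with backlog $B$ can gain $B$ times every movement of this price, which favors a large depth $\beta$. However, the policy may be left with $d\beta$ jobs, which favors a small one.

Our algorithm, \textsc{Friction-Reinvesting Drift-plus-penalty} or \fred{} (Algorithm~\ref{alg:fred}), lets the depth be earned. It moves a job into or out of a buffer only if doing so saves at least a fee $\delta$. The fee is not a real loss, so the fees form a surplus, half of which pays for a larger depth. As a result, the total price movement is logarithmic in the final depth. The best fee depends on $B$, so the algorithm keeps one buffer for each dyadic fee. In period $t$ it minimizes, over $(\ell,g)\in\X_t$ and $z^0,\dots,z^J\in\R^d_{\ge0}$,
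\begin{equation}\label{eq:fred}
\ell+P\Big(g-\sum_{j}(z^j-z^j_{t-1})\Big)+\sum_j\Big(\frac{\|z^j\|_2^2-\|z^j_{t-1}\|_2^2}{2\beta^j_t}+\delta_j\|z^j-z^j_{t-1}\|_1\Big).
\end{equation}
For each action, this is a convex program that separates across queues.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{\textsc{Friction-Reinvesting Drift-plus-penalty} (\fred)}\label{alg:fred}
\KwData{$J=\lfloor\log_2\sqrt{T/d}\rfloor$; for $0\le j\le J$: fee $\delta_j=2^{-j}$, depth $\beta^j_1=2^j$, buffer $z_0^j=0$}
\For{$t=1$ \KwTo $T$}{
Take a minimizer $(\ell_t,g_t),z_t^0,\dots,z_t^J$ of \eqref{eq:fred} and play $(\ell_t,g_t)$\;
$Z(t)\gets\sum_jz^j_t$,\quad $O_t\gets(Z(t-1)+g_t-Z(t))^+$,\quad $c_t\gets\sum_j\beta^j_t$\;
$\beta^j_{t+1}\gets\beta^j_t+\delta_j\|z^j_t-z^j_{t-1}\|_1/(2d)$ for all $j$\tcp*{Reinvestment}
}
\end{algorithm}

\begin{theorem}\label{thm:fred}
For arbitrary menus, \fred{} satisfies
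\[
\E\Big[\Lbar(T)-\inf_{B\ge1}\big\{\OPT(B)+9\sqrt{dBT\ln(3B)}\big\}\Big]\le\sqrt{2dT}.
\]
For independent menus, it satisfies $\Reg(w,T)\le11\sqrt{dwT\ln(3w)}$ for all $w\ge1$.
\end{theorem}

The proof uses the prices $\theta^j_t=z^j_{t-1}/\beta^j_t$, which are fixed before $\X_t$ is revealed. Our first lemma bounds the cost through the prices of any one buffer (proof in Section~\ref{sec:drift}). Our second lemma limits what a clairvoyant gains from their movement (proof in Section~\ref{sec:move}).

\begin{lemma}\label{lem:drift}
\fred{} produces a virtual path. For every $j$, we have $0\le\theta^j_t\le p$ and
\[
\Cost\le\sum_t\sigma_t(\theta^j_t)+\tfrac32\delta_jT+2\sqrt{dT}-d(\beta^j_{T+1}-\beta^j_1).
\]
\end{lemma}

\begin{lemma}\label{lem:move}
If $\|q_t\|_1\le B$ for all $t$, then $\displaystyle\sum_t\theta^j_t\cdot(q_t-q_{t-1})\le B+\frac{3dB}{\delta_j}\ln\frac{\beta^j_{T+1}}{\beta^j_1}$ for every $j$.
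\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fred}]
Fix $B\ge1$ and let $\Lambda=dB\ln(3B)\ge\max(d,B)$. If $\Lambda>T$, then $\Lbar(T)\le3T\le9\sqrt{\Lambda T}$ and there is nothing to prove for this $B$. Otherwise choose $j\in\{0,\dots,J\}$ with $2^j\le\sqrt{T/\Lambda}<2^{j+1}$, and let $u=\beta^j_{T+1}/\beta^j_1$. Since $\beta_1^j=1/\delta_j$, the last terms of Lemmas~\ref{lem:drift} and~\ref{lem:move} sum to
\[
\frac d{\delta_j}\big(3B\ln u-(u-1)\big)\le\frac{3\Lambda}{\delta_j},
\]
because the bracket is largest at $u=3B$. Moreover, $\frac32\delta_jT+2\sqrt{dT}+B+3\Lambda/\delta_j\le(3+2+1+3)\sqrt{\Lambda T}$. Hence every sequence with $\|q_t\|_1\le B$ satisfies
\begin{equation}\label{eq:master}
\Cost\le\sum_t\big(\sigma_t(\theta^j_t)+\theta^j_t\cdot(q_{t-1}-q_t)\big)+9\sqrt{\Lambda T}.
\end{equation}
For any $(\ell_t^\star,g_t^\star)\in\mathrm{conv}\,\X_t$, the $t$-th summand is at most $\ell^\star_t+\theta^j_t\cdot(q_{t-1}+g^\star_t-q_t)$.

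For the first claim, take an optimal plan in \eqref{eq:opt}. As $0\le\theta^j_t\le p$, the sum in \eqref{eq:master} is at most $\OPT(B)$. This holds on every sample path and for all $B$, so Lemma~\ref{lem:track} gives the claim. For the second claim, take $B=w$, an optimal fluid plan and $q=\bar q$. Since $\theta^j_t$ is independent of $\X_t$, \eqref{eq:qbar} shows that the $t$-th summand has mean at most $\bar\ell_t$. Lemma~\ref{lem:track} adds $\sqrt{2dT}\le2\sqrt{\Lambda T}$.
\end{proof}

\subsection{Drift analysis with fees (Lemma~\ref{lem:drift})}\label{sec:drift}
\begin{proof}
We first show by induction that $z^j_t\le\beta^j_tp$. Suppose that $z^j_{t,i}>\beta^j_tp_i$. By the induction hypothesis, $z^j_{t,i}>z^j_{t-1,i}$. Lowering $z^j_{t,i}$ then changes \eqref{eq:fred} at a rate of at most $p_i-z^j_{t,i}/\beta^j_t-\delta_j<0$, contradicting optimality. It follows that $Z(t)\le c_t\one$ and $0\le\theta^j_t\le p$. The other conditions on a virtual path hold by construction.

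Fix $j$ and any $(\ell,g)\in\X_t$. In \eqref{eq:fred}, we may set $z^j=(z^j_{t-1}+g)^+$ and leave the other buffers unchanged. The term with $P$ then vanishes, and the objective is at most $\ell+\theta^j_t\cdot g+1/(2\beta^j_t)+\delta_j$. The minimum of \eqref{eq:fred} is therefore at most $\sigma_t(\theta^j_t)+\frac32\delta_j$.

We sum this bound over $t$. For each buffer $k$, the quadratic terms have a nonnegative sum, because $z_0^k=0$ and $\beta^k_t$ is nondecreasing. Its fees sum to $2d(\beta^k_{T+1}-\beta^k_1)$. Thus
\[
\sum_t\big(\ell_t+P(O_t)\big)+2d\sum_k(\beta^k_{T+1}-\beta^k_1)\le\sum_t\sigma_t(\theta^j_t)+\tfrac32\delta_jT .
\]
The lemma follows from $dc_T\le d\sum_k\beta^k_1+d\sum_k(\beta^k_{T+1}-\beta^k_1)$ and $d\sum_k\beta^k_1\le2\sqrt{dT}$.
\end{proof}

\subsection{Bounding the price movement (Lemma~\ref{lem:move})}\label{sec:move}
\begin{proof}
We drop the index $j$. Since $\theta_1=0$ and $\|\theta_T\|_\infty\le1$, summation by parts bounds the left side by $B+B\sum_{t<T}\|\theta_{t+1}-\theta_t\|_\infty$. We have
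\[
\theta_{t+1}-\theta_t=\frac{z_t-z_{t-1}}{\beta_{t+1}}-\theta_t\,\frac{\beta_{t+1}-\beta_t}{\beta_{t+1}} .
\]
The reinvestment rule and $\delta\le1$ then give
\[
\|\theta_{t+1}-\theta_t\|_\infty\le\Big(\frac{2d}\delta+1\Big)\frac{\beta_{t+1}-\beta_t}{\beta_{t+1}}\le\frac{3d}{\delta}\ln\frac{\beta_{t+1}}{\beta_t},
\]
and the sum telescopes.
\end{proof}

\section{Finite Networks: Re-solving with a Phantom Forecast}\label{sec:finite}
We now remove the dependence on $T$ in finite networks. Let $\A$ be the disjoint union of the sets $\A_s$. For $y\in\R^{\A}$, write $\ell(y)=\sum_ay_a\ell_a$ and $g(y)=\sum_ay_ag_a$.

Our constants depend on the subspace
\[
\mathcal V=\Big\{(y,v)\in\R^{\A}\times\R^d\ :\ v=g(y),\ \ \textstyle\sum_{a\in\A_s}y_a=0\text{ for all }s\Big\}.
\]
A \emph{circuit} is a nonzero vector of $\mathcal V$ with minimal support. The \emph{circuit imbalance} $\kappa\ge1$ is the largest ratio between the magnitudes of two nonzero entries of one circuit \cite{ENV22}, with $\kappa=1$ if $\mathcal V=\{0\}$. It is finite, as there are finitely many circuits up to scaling, and it does not depend on the losses. We set
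\[
\Gamma=6dSA\kappa .
\]

\begin{remark}\label{rem:kappa}
Consider a review system in which each pool is trained for some of the types, so that $\mu_{kr}\in\{0,\mu_k\}$, with arbitrary accuracies. Divide $v_k$ and the two arrival variables of type $k$ by $\mu_k$. The equations of $\mathcal V$ then express flow conservation in a directed graph, so the nonzero entries of each rescaled circuit have equal magnitude. Hence $\kappa\le1/\min_k\mu_k$, and $\Gamma$ is polynomial in $K$ and $R$. For general speeds, $\kappa$ can be much larger.
\end{remark}

Given $B\ge1$, let $F=A(\kappa B+1)$ and $M=SF+B$. Note that $2dM\le\Gamma B$. We imagine a future that consists of $F$ copies of every event. The least loss over this future, starting from a backlog $z\in\R^d$, is the value of a linear program:
\begin{equation}\label{eq:phi}
\Phi(z)=\min\Big\{\ell(y)+P(z+g(y))\ :\ y\ge0,\ \ \textstyle\sum_{a\in\A_s}y_a=F\text{ for all }s\Big\}.
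\end{equation}
When a real event occurs, \textsc{Phantom Re-solving} or \phare{} (Algorithm~\ref{alg:phare}) takes the action used most often on the phantom copies of that event.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{\textsc{Phantom Re-solving} (\phare$(B)$)}\label{alg:phare}
\KwData{$F=A(\kappa B+1)$, $M=SF+B$, $Z(0)=0$, caps $c_t=2M$}
\For{$t=1,2,\dots$}{
Observe $(s_t,n_t)$ and let $y$ solve \eqref{eq:phi} at $z=Z(t-1)-M\one$\;
Play $a_t\in\arg\max_{a\in\A_{s_t}}y_a$\;
$\tilde Z\gets Z(t-1)+n_tg_{a_t}$,\quad $O_t\gets(\tilde Z-2M\one)^+$,\quad $Z(t)\gets\tilde Z^+-O_t$\;
}
\end{algorithm}

\begin{theorem}\label{thm:phare}
In a finite network with deterministic outcomes, \phare$(B)$ with $W=0$ satisfies, for every input and every $T$,
\[
\sum_{t=1}^T\big(\ell_t+P(U_t)\big)\le\OPT(B)\qquad\text{and}\qquad\max_t\|Q(t)\|_1\le\Gamma B .
\]
With random outcomes and any $W>0$, the first bound holds in expectation up to an additive $T/(2W)$, and the second holds surely up to an additive $dW$.
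\end{theorem}

By comparison, the analysis of drift-plus-penalty loses order $BT/\beta$ at backlog $\beta$, which is linear in $T$ when $\beta=O(B)$.

The theorem rests on two lemmas, proved in Sections~\ref{sec:sens} and~\ref{sec:exchange}. The first implies that the chosen action remains part of an optimal phantom plan if we subtract the clairvoyant's backlog from ours, whatever that backlog is. The second uses this to exchange one phantom action for the clairvoyant's real action.

\begin{lemma}\label{lem:sens}
If $y$ solves \eqref{eq:phi} at $z$, then for every $z'$ some solution $y'$ at $z'$ has $\|y'-y\|_\infty\le\kappa\|z'-z\|_1$.
\end{lemma}

\begin{lemma}\label{lem:exchange}
If \phare$(B)$ is started at the beginning of an interval $I$, then $\sum_{t\in I}(\ell_t+P(O_t))\le\OPT_I(B)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:phare}]
\phare{} produces a virtual path with $dc_t=2dM\le\Gamma B$. The result follows from Lemmas~\ref{lem:track} and~\ref{lem:exchange}.
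\end{proof}

\subsection{Adapting to all backlogs}\label{sec:adapt}
\textsc{Adaptive} \phare{}, or \aphare{}, has a parameter $b_0\ge1$ and runs in phases $j=0,1,\dots$. Phase $j$ runs a fresh copy of \phare$(b_j)$ with $b_j=2^jb_0$. The virtual queue left by the previous phase is added to the first overflow. The phase ends as soon as the interval $I$ that it has covered satisfies
\begin{equation}\label{eq:stop}
\OPT_I(b_j/2)-\OPT_I(b_j)\ge3\Gamma b_j .
\end{equation}
This test involves two linear programs over past events. If it succeeds, the phase has gained enough over all much smaller backlogs to pay for the next phase. Until it succeeds, convexity shows that larger backlogs have not gained much.

\begin{theorem}\label{thm:aphare}
In a finite network, \aphare{} satisfies
\[
\E\Big[\Lbar(T)-\inf_{B\ge b_0}\big\{\OPT(B)+7\Gamma B\log_2(4B/b_0)\big\}\Big]\le\sqrt{2dT}.
\]
With deterministic outcomes and $W=0$, the expression in square brackets is at most $0$ for every input and every $T$.
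\end{theorem}

\begin{proof}
By Lemma~\ref{lem:track}, it suffices to show on every sample path that, for all $B\ge b_0$,
\begin{equation}\label{eq:acost}
\Cost\le\OPT(B)+7\Gamma B\log_2(4B/b_0).
\end{equation}
Let $I_0,\dots,I_J$ be the nonempty phases. The virtual queue left by phase $j<J$ costs at most $\Gamma b_j$, and $dc_T\le\Gamma b_J$. Lemma~\ref{lem:exchange} and (P2) therefore give
\[
\Cost-\OPT(B)\le\sum_{j=0}^Jr_j,\qquad\text{where}\quad r_j=\OPT_{I_j}(b_j)-\OPT_{I_j}(B)+\Gamma b_j .
\]
Let $\Delta_j$ be the left side of \eqref{eq:stop} for $I=I_j$. Then $\Delta_j\ge3\Gamma b_j$ for $j<J$, and (P3) gives $\Delta_j\le3\Gamma b_j+2$ for all $j$. We consider three groups of phases.
\begin{itemize}
\item $b_j<B$. By (P1) and $\Gamma\ge6$,
\[
\frac{\OPT_{I_j}(b_j)-\OPT_{I_j}(B)}{B-b_j}\le\frac{\Delta_j}{b_j/2}\le6\Gamma+4\le7\Gamma .
\]
Thus $r_j\le7\Gamma B$. There are at most $\log_2(2B/b_0)$ such phases.
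\item $B\le b_j<2B$. There is at most one such phase, and $r_j\le\Gamma b_j\le2\Gamma B$.
\item $b_j\ge2B$. For $j<J$ we have $r_j\le\Gamma b_j-\Delta_j\le-\Gamma b_{j+1}$, and $r_J\le\Gamma b_J$. If this group has two or more phases, its total is at most $0$. If it consists of phase $J$ alone, then $b_J<4B$ and its total is at most $4\Gamma B$.
\end{itemize}
The three totals sum to at most $7\Gamma B\log_2(2B/b_0)+6\Gamma B$, which proves \eqref{eq:acost}.
\end{proof}

Combining Theorems~\ref{thm:phare} and~\ref{thm:aphare} with Lemma~\ref{lem:fluid} gives the upper bounds in the last row of Table~\ref{tab:rates}.

\begin{corollary}\label{cor:finite}
In a finite network with independent menus, \phare$(w+\sqrt T)$ has $\Reg(w,T)\lesssim\sqrt T+w$. Moreover, \aphare{} with $b_0=\sqrt T$ has $\Reg(w,T)\lesssim\sqrt T+w\log(2+w/\sqrt T)$ for all $w$.
\end{corollary}

\subsection{Sensitivity of the phantom plan (Lemma~\ref{lem:sens})}\label{sec:sens}
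We use the conformal decomposition of \cite{Roc69}: every $\omega\in\mathcal V$ is a sum of circuits $\gamma$ such that $\gamma_i\omega_i>0$ whenever $\gamma_i\ne0$.

\begin{proof}
Let $v=g(y)$. Among the solutions $y'$ at $z'$, with $v'=g(y')$, choose one that minimizes $\|\omega\|_1$, where $\omega=(y'-y,v'-v)\in\mathcal V$. Decompose $\omega$ conformally. Call a queue $i$ \emph{small} if $|v'_i-v_i|\le|z'_i-z_i|$.

We claim that each circuit $\gamma$ of the decomposition is nonzero on some small queue. Suppose not. For small $\epsilon>0$, consider $(y,v)+\epsilon\gamma$ at $z$ and $(y',v')-\epsilon\gamma$ at $z'$. Both are feasible by conformality, and the changes in $\ell(\cdot)$ cancel. Let $i$ be a queue with $\gamma_i\ne0$. As $i$ is not small, $(z'_i+v'_i)-(z_i+v_i)$ is nonzero and has the sign of $\gamma_i$. The two arguments of the convex function $p_i(\cdot)^+$ thus move toward each other by equal amounts, and the sum of its two values does not increase. Hence the sum of the two objectives does not increase, and both new points are optimal. The second is strictly closer to $(y,v)$ than $(y',v')$ is, a contradiction.

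By the claim, $\|\gamma\|_\infty\le\kappa\sum_{i\text{ small}}|\gamma_i|$ for each circuit. Summing over the circuits and using conformality,
\[
\|\omega\|_\infty\le\kappa\sum_{i\text{ small}}|v'_i-v_i|\le\kappa\|z'-z\|_1 .\qedhere
\]
\end{proof}

\subsection{Exchanging actions with the clairvoyant (Lemma~\ref{lem:exchange})}\label{sec:exchange}
\begin{proof}
We may take $I=\{1,\dots,T\}$. Fix an optimal plan in \eqref{eq:opt}, and write $(\ell^\star_t,g^\star_t)=n_t(\ell(x_t),g(x_t))$ for a distribution $x_t$ on $\A_{s_t}$. Our potential is
\[
\Psi_t=\Phi(Z(t)-M\one-q_t).
\]

\emph{Exchange.} Fix $t$, and let $z$, $y$ and $\tilde Z$ be as in the algorithm. We have $y_{a_t}\ge F/A=\kappa B+1$ and $\|q_{t-1}\|_1\le B$. By Lemma~\ref{lem:sens}, some solution $y'$ at $z-q_{t-1}$ has $y'_{a_t}\ge1$. Hence $y''=y'-n_t\mathbf e_{a_t}+n_tx_t$ is feasible in \eqref{eq:phi}. It satisfies $\ell(y'')=\ell(y')-\ell_t+\ell^\star_t$ and
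\[
\tilde Z-M\one-q_t+g(y'')=\big(z-q_{t-1}+g(y')\big)+\big(q_{t-1}+g^\star_t-q_t\big).
\]
Since $P$ is subadditive,
\begin{equation}\label{eq:swap}
\Phi(\tilde Z-M\one-q_t)\le\Psi_{t-1}-\ell_t+\ell^\star_t+P(q_{t-1}+g^\star_t-q_t).
\end{equation}

\emph{Truncation.} Every feasible $y$ in \eqref{eq:phi} satisfies
\begin{equation}\label{eq:range}
\|g(y)-q_t\|_\infty\le SF+B=M\qquad\text{for all }t\ge0 .
\end{equation}
Consider the $i$-th argument of $P$ when $\tilde Z$ is replaced by $Z(t)$. If $\tilde Z_i<0$, this argument is nonpositive before and after. If $\tilde Z_i>2M$, it is nonnegative before and after, and it falls by $O_{t,i}$. Otherwise it is unchanged. As this holds for every feasible $y$, we get $\Psi_t=\Phi(\tilde Z-M\one-q_t)-P(O_t)$.

\emph{Summation.} Substituting into \eqref{eq:swap} and summing over $t$,
\[
\sum_t\big(\ell_t+P(O_t)\big)\le\OPT(B)+\Psi_0-\Psi_T .
\]
Since $Z(0)=0$, \eqref{eq:range} shows that $\Psi_0$ is the minimum of $\ell(y)$ over feasible $y$. This is at most $\Psi_T$.
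\end{proof}

\section{Lower Bounds: The Price of an Unknown Time Scale}\label{sec:lower}
For an integer $m\ge2$, let $\mathcal N_m$ be the following review system. There is one job type, with cost $\pm1$ equally likely, so $\ell_1=p_1=\frac12$. There are pools $i=-m,\dots,m$ of unit speed, and pool $i$ errs with probability $\frac14+\frac i{4m}$. Let $\WReg(w)$ be the worst case of $\Reg(w,T)$ over fixed event sequences with intensities in $\{0,1\}$. Outcomes are then deterministic, and $\WReg(w)$ is nonnegative and nondecreasing in $w$.

\begin{theorem}\label{thm:lower}
Let $L\ge1$ be an integer and let $w$ be a positive multiple of $6$ with $wLm^2\le T$. Every randomized online policy for $\mathcal N_m$ satisfies
\[
\WReg(w)+12^L\,\WReg(3)\ge\frac{Lmw}{192}.
\]
\end{theorem}

Three choices of the parameters match our upper bounds. Let $w\le T/4$.
\begin{itemize}
\item \emph{Known window.} Taking $L=1$ gives $\WReg(w)\ge mw/2496$ for $m\le\sqrt{T/w}$. Since $\Gamma=24(m+1)$ by Remark~\ref{rem:kappa}, Theorem~\ref{thm:phare} is tight here in both the backlog and the number of pools. The largest admissible $m$ gives $\Omega(\sqrt{wT})$.
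\item \emph{A fixed network.} Take $m=2$ and suppose that $\WReg(3)\le\rho$. Let $L$ be the largest integer with $12^L\rho\le w/192$ and $4wL\le T$. If $L\ge1$, then $\WReg(w)\ge Lw/192$. Together with the previous case, $\WReg(w)=\Omega(\min\{T,w\log(2+w/\rho)\})$. This matches Theorem~\ref{thm:aphare} for every $b_0$, up to the trivial bound $O(T)$.
\item \emph{Many types.} Suppose that $\WReg(3)=O(\sqrt T)$, uniformly in $m$. Take $L=\lfloor\frac14\log_{12}w\rfloor$ and $m=\lfloor\sqrt{T/(wL)}\rfloor$. For all large $w$ with $4wL\le T$, we get $\WReg(w)=\Omega(\sqrt{wT\log w})$. This matches Theorem~\ref{thm:fred}.
\end{itemize}
These bounds also hold against $\OPT(w)$, which is the more demanding benchmark. The remaining term $\sqrt T$ in Table~\ref{tab:rates} is necessary by a result of \cite{LW}: in a critically loaded queue with random arrivals and service, every policy has regret $\Omega(\sqrt T)$ against the fluid benchmark.

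\subsection{A martingale of reviewer accuracies (Theorem~\ref{thm:lower})}
We let the error rate of the available reviewers follow a martingale. An online policy then gains nothing on average by postponing reviews, whereas a clairvoyant gains whenever the rate is about to fall.

\begin{proof}
Let $h=w/6$ and $N=Lm^2$. Let $X_0=0,X_1,\dots,X_N$ be a simple random walk absorbed at $\pm m$, and let $\theta_n=\frac14+\frac{X_n}{4m}\in[0,\frac12]$. The input consists of blocks $0,\dots,N$ followed by empty periods. Block $n$ repeats the triple (arrival, pool $X_n$, pool $X_n$) $h$ times. The blocks take $3h(N+1)\le T$ periods. Let $H=h\sum_n\theta_n$.

\emph{The online policy.} Let $Q_n$ be its queue after block $n$, with $Q_{-1}=0$. Each job that is refused, discarded or reviewed in block $n$ costs at least $\theta_n$, so the block costs at least $\theta_n(h+Q_{n-1}-Q_n)$. The final queue costs at least $\theta_NQ_N$. Therefore
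\[
\Loss(T)\ge H+\sum_{n<N}Q_n(\theta_{n+1}-\theta_n).
\]
As $Q_n$ is determined before the next step of the walk is revealed, $\E[\Loss(T)-H]\ge0$.

\emph{The benchmarks.} Reviewing each job within its triple shows that $\Loss^\star(3,T)\le H$ for every path. Let $\mathcal E$ be the event that the walk is not absorbed. On $\mathcal E$, at least $(N-m)/2\ge N/4$ steps go down. At least $N/8$ of these have indices of the same parity, and so involve disjoint pairs of consecutive blocks. We make each such pair one window of length $w$ and review all its $2h$ jobs in the second block, saving $h/(4m)$. Thus $\Loss^\star(w,T)\le H-Lmw/192$ for every path in $\mathcal E$.

\emph{Combining the bounds.} We apply the regret bound for window $w$ on $\mathcal E$ and the bound for window $3$ elsewhere:
\begin{equation}\label{eq:lb}
0\le\E[\Loss(T)-H]\le\WReg(3)+\Pr(\mathcal E)\big(\WReg(w)-Lmw/192\big).
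\end{equation}
Let $\alpha=\pi/(2m)$. The function $\cos(\alpha x)$ vanishes at $\pm m$, and each step of the walk multiplies its expectation by $\cos\alpha$. Since $\cos\alpha\ge e^{-\alpha^2}$ for $\alpha\le\pi/4$,
\[
\Pr(\mathcal E)\ge\E\cos(\alpha X_N)=(\cos\alpha)^N\ge e^{-\pi^2L/4}\ge12^{-L}.
\]
Dividing \eqref{eq:lb} by $\Pr(\mathcal E)$ completes the proof.
\end{proof}

\section{PHARE with Learning: Unknown Costs, Accuracies and Speeds}\label{sec:learning}
We now consider a review system whose laws and speeds are unknown. As in \cite{LW}, the event sequence does not depend on the platform's actions. Learning requires some source of ground truth, so we make the following assumptions, with $\nu>0$ known.
\begin{itemize}
\item Pool $1$ consists of experts, whose completed reviews reveal the cost $C$. It is on duty at least once in any $D$ consecutive periods, and $\mu_{k1}\ge\nu$ for all $k$.
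\item In each period, either a job arrives or a pool is on duty with $n_t\ge\nu$. An empty period is represented by a pool with zero speeds.
\item A job that the experts have labeled may be shown again to any pool as a test.
\end{itemize}

Our algorithm, \textsc{Label-driven} \phare{} or \lphare{}, uses $m=\lceil T^{2/3}(\ln T)^{1/3}\rceil$ samples per type and the confidence radius $\epsilon=\nu^{-1}\sqrt{(\ln T)/m}$.

\paragraph{Exploration.} The first $m$ jobs of each type enter a label-driven queue, which pool $1$ serves with priority. A type is \emph{labeled} once these $m$ reviews are complete. Until then, its other arrivals are classified arbitrarily and are not admitted. Apart from this priority, a pool on duty takes a \emph{test} whenever it has had fewer than $m$ tests on some labeled type. Its $i$-th test on that type is a one-period attempt at the $i$-th labeled job. All periods described in this paragraph are \emph{exploratory}, and the others are \emph{regular}.

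\paragraph{Estimation.} For a labeled type, we estimate $\E C^+$ and $\E C^-$ by sample means, and the AI takes the decision with the smaller estimated cost. For a pair $(k,r)$, we estimate $\mu_{kr}$ by the mean of $\one\{\text{completed}\}/n_t$ over the tests. We estimate $\mu_{kr}c_{kr}$ in the same way, multiplying each term by the cost of the verdict. We reduce all estimated losses and penalties by $\epsilon$ and truncate them to $[0,1]$.

The speeds need more care, because a small error can greatly increase $\kappa$. Among the speed matrices with entries in $[0,1]$ and within $\epsilon$ of the estimates, we select one whose imbalance is at most twice the infimum. We make no claim about the running time of this step, which is not needed if the speeds are known.

\paragraph{Control.} An \emph{epoch} ends whenever a type becomes labeled or a pool finishes its tests on a type. The network of an epoch consists of the labeled types and the pools that have finished their tests on all of them, with the estimated parameters. In the regular periods of the epoch, we run a fresh copy of \aphare{} with $b_0=T^{2/3}$ on this network. Jobs left in its queues at the end of the epoch are never reviewed.

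\begin{theorem}\label{thm:learn}
Let $\Loss^{\mathrm{mis}}(T)$ be the total cost of the jobs that end up misclassified under \lphare{}. For all $B\ge0$,
\[
\E\Loss^{\mathrm{mis}}(T)-\OPT(B)\lesssim T^{2/3}(\ln T)^{1/3}+B\log\big(2+B/T^{2/3}\big),
\]
where $\OPT$ uses the true parameters. For independent events, the same bound holds for all $w$, with $\Loss^\star(w,T)$ and $w$ in place of $\OPT(B)$ and $B$.
\end{theorem}

The proof is in Appendix~\ref{app:learn}. Both terms are necessary up to logarithms. For the second, this follows from the proof of Theorem~\ref{thm:lower} with $m=2$, after inserting expert periods at a small constant frequency, each followed by a pool-independent saving of at most one review. For the first, \cite{LW} show that every policy has regret $\Omega(T^{2/3})$ against the fluid benchmark on some instance with two types and one pool of perfect reviewers. Appendix~\ref{app:learnlb} gives the details for the second term.

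\section{Conclusion}
We compared online control of a non-stationary queueing network with a clairvoyant that is charged for its peak backlog. The optimal charge has order $\sqrt{BT\log B}$ for arbitrary menus and $B\log B$ for finite networks. These rates determine the regret against the $w$-fluid benchmarks of \cite{LW}, and the finite-network guarantee extends to learning with imperfect reviewers. Several questions remain.
\begin{itemize}
\item First, how does the best constant in Theorem~\ref{thm:phare} depend on the network? We have determined its order only for the systems $\mathcal N_m$.
\item Second, is there one simple policy with the guarantees of both \fred{} and \aphare{}?
\item Finally, which of our rates survive when the staffing level is hidden from the platform?
\end{itemize}

\appendix
\section{Supplementary materials on the model (Section~\ref{sec:model})}
Both proofs absorb noise in a buffer of size $W>0$. Let $\eta_t\in\R^d$ be martingale differences with $\E\|\eta_t\|_2^2\le1$. Set $Y(0)=0$ and
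\[
O'_t=(Y(t-1)+\eta_t-W\one)^+,\qquad Y(t)=(Y(t-1)+\eta_t)^+-O'_t\in[0,W]^d .
\]
Since $Y_i(t)=W$ whenever $O'_{t,i}>0$, we have $\|Y(t)\|_2^2+2W\|O'_t\|_1\le\|Y(t-1)+\eta_t\|_2^2$. Taking expectations and summing gives
\begin{equation}\label{eq:noise}
\E\sum_t\|O'_t\|_1\le\frac T{2W}.
\end{equation}

\subsection{From fluid plans to bounded backlog (Lemma~\ref{lem:fluid})}\label{app:fluid}
\begin{proof}
Take an optimal fluid plan, $\eta_t=g^\star_t-\bar g_t$ and $W=\sqrt T/d$. Let $q_t=\bar q_t+Y(t)$. By \eqref{eq:qbar}, $\|q_t\|_1\le w+\sqrt T$ and $q_{t-1}+g^\star_t-q_t\le Y(t-1)+\eta_t-Y(t)\le O'_t$. Hence $\OPT(w+\sqrt T)\le\sum_t(\ell^\star_t+\|O'_t\|_1)$, and \eqref{eq:noise} gives the result.
\end{proof}

\subsection{Following a virtual path (Lemma~\ref{lem:track})}\label{app:track}
\begin{proof}
Take $\eta_t=G_t-g_t$, and let $E_t=\sum_{\tau\le t}(O_\tau+O'_\tau-U_\tau)$. We show by induction that $E_t\ge0$ and $Q(t)\le Z(t)+Y(t)+E_t$. The induction hypothesis gives
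\[
(Q(t-1)+G_t)^+\le Z(t)+Y(t)+E_{t-1}+O_t+O'_t,
\]
because the right side is nonnegative and at least $Q(t-1)+G_t$. As $Z(t)+Y(t)\le(c_t+W)\one$, the discarded excess satisfies $U_t\le E_{t-1}+O_t+O'_t$, that is, $E_t\ge0$. Subtracting $U_t$ from the display completes the induction. The same argument applies to any higher discarding level.

Now $E_T\ge0$ and \eqref{eq:noise} give the lemma with $\xi=\sum_t\|O'_t\|_1$. With deterministic outcomes, $Y$ and $O'$ vanish even for $W=0$.
\end{proof}

\section{Supplementary materials on LPHARE (Section~\ref{sec:learning})}
\subsection{Regret guarantee (Theorem~\ref{thm:learn})}\label{app:learn}
\begin{proof}
By (P1) we may assume that $B\ge b_0=T^{2/3}$. There are at most $N=K(R+1)+1$ epochs.

\emph{Length of exploration.} Let $X$ be the number of exploratory periods. There are at most $Km$ admissions to the label-driven queue and at most $KRm$ tests. Every other exploratory period starts with a nonempty label-driven queue. Apart from the last $D$ periods, such a period is followed within $D$ periods (counting itself) by an expert's attempt on that queue. Each attempt succeeds with probability at least $\nu^2$, so there are at most $Km/\nu^2$ attempts in expectation. Hence $\E X\le Km(1+R+D/\nu^2)+D$.

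\emph{Accuracy of the estimates.} The times of the tests depend only on the events and on the completion times of the expert labels. Given these, each of the at most $2K(R+1)$ sample means averages $m$ independent unbiased terms in $[0,1/\nu]$. By Hoeffding's inequality, all of them are within $\epsilon$ of their means, except with probability at most $4N/T^2$. The exceptional event contributes at most $4N/T$ to the expected cost.

We now condition on all sample jobs and exploratory outcomes, outside the exceptional event. This fixes the epochs and the estimates, and it does not affect the jobs and outcomes of regular periods. The following statements then hold.
\begin{itemize}
\item[(a)] The estimated losses and penalties are at most the true ones used by $\OPT$.
\item[(b)] The true losses and penalties under the learned AI decisions exceed the estimated ones by at most $2\epsilon$.
\item[(c)] The selected speeds are within $2\epsilon$ of the true speeds.
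\item[(d)] The network of each epoch has constant at most $2\Gamma$.
\end{itemize}
To see (d), note that the true speeds are among the candidates. With the true speeds, the subspace of the epoch's network consists of the vectors of $\mathcal V$ supported on the retained coordinates. Its circuits are therefore circuits of $\mathcal V$.

\emph{The policy in one epoch.} We may ignore an epoch with no labeled type, as no job arrives in its regular periods. Suppose that epoch $e$ has $T_e$ regular periods. Let $\widehat{\OPT}_e(B)$ be the benchmark on these periods for the estimated network. \aphare{} builds a virtual path for the estimated displacements $\hat g_t$. Adding $(g_t-\hat g_t)^+$ to $O_t$ turns it into a virtual path for the true displacements, with the same caps. By (c), this costs at most $2\epsilon T_e$.

The decisions in regular periods do not use the costs or verdicts of the jobs arriving in them. By (b), the true expected cost of these jobs exceeds the estimated one by at most $2\epsilon$ per action and per discard, hence by at most $4\epsilon T_e$. The jobs left at the end are covered by the peak backlog. By \eqref{eq:acost}, (d) and Lemma~\ref{lem:track}, these jobs cost in expectation at most
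\begin{equation}\label{eq:epoch}
\widehat{\OPT}_e(B)+14\Gamma B\log_2(4B/b_0)+\sqrt{2KT}+K+6\epsilon T_e .
\end{equation}

\emph{The benchmark in one epoch.} Restrict an optimal plan for $\OPT(B)$ to epoch $e$. Delete the queues of unlabeled types and replace reviews of these types by idling. No term of the objective increases. For a regular period $t$, let $t'$ be the previous regular period of the epoch, or the period just before the epoch if there is none. By subadditivity,
\[
P(q_{t'}+g^\star_t-q_t)\le\sum_{t'<\tau\le t}P(q_{\tau-1}+g^\star_\tau-q_\tau)+(t-t'-1).
\]
Removing the exploratory periods thus costs at most $1$ each. By (a) and (c), passing to the estimated parameters costs at most $2\epsilon$ per period. Hence $\sum_e\widehat{\OPT}_e(B)\le\OPT(B)+X+2\epsilon T$.

\emph{Summation.} The jobs arriving in exploratory periods cost at most $X$ in total. Summing \eqref{eq:epoch} over the epochs and removing the conditioning,
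\[
\E\Loss^{\mathrm{mis}}(T)\le\OPT(B)+2\E X+8\epsilon T+N\Big(14\Gamma B\log_2(4B/b_0)+\sqrt{2KT}+K+4/T\Big).
\]
The first claim follows from the values of $m$, $\epsilon$ and $b_0$. For the second, we condition on the event sequence, take $B=w+\sqrt T$ and apply Lemma~\ref{lem:fluid}.
\end{proof}

\subsection{A linear dependence on the window is necessary}\label{app:learnlb}
The input of Theorem~\ref{thm:lower} does not put experts on duty every $D$ periods, so we adapt it. Take its construction with $m=2$, $L=1$ and a window $w'$ that is a multiple of $6$. It has $2.5w'$ nonempty periods. Place these at the end of the horizon, after empty periods, and insert a period with a perfect unit-speed expert after every $D-1$ periods.

Experts on duty before the first arrival have nothing to review. At most $2.5w'/(D-1)+1$ expert periods come later. Each removes at most one job, and so lowers the bound on the online loss by at most $\frac12$. The two benchmark plans leave the experts idle, and both remain feasible with windows of length $w=2w'$. The proof of Theorem~\ref{thm:lower}, with $\Pr(\mathcal E)\ge1/12$, then shows that some input has regret at least
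\[
\frac1{12}\cdot\frac{w'}{96}-\frac12\Big(\frac{2.5w'}{D-1}+1\Big)
\]
against the $w$-fluid benchmark. For a sufficiently large constant $D$, this is $\Omega(w)$ for all large $w\le T/4$, even if all parameters are known.

\end{document}
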